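# The Price of Affine Replenishment in Inventory Routing under Uncertainty

Claude

*Autonomous unpublished manuscript*

We determine how much is lost by restricting replenishment to affine decision rules in the distributionally robust inventory routing model of Cui, Long, Qi and Zhang (2023). Routes are fixed in advance, and we assume that the utility is linear near zero. Given that some adaptive policy has a finite Service Violation Index, we ask by what factor the inventory windows must be widened before an affine policy has one. Without correlation constraints, a factor of 2 always suffices, and no smaller constant does. With correlation constraints, the worst-case factor is of order $\sqrt{\kappa T}$, where $T\ge3$ is the horizon and $\kappa$ bounds the ratio between a retailer's window widths. The lower bound needs only three retailers and also holds for lifted affine rules. Without correlation constraints, we further obtain the tight approximation ratio $1+b/h$ for the worst-case expected sum of holding and backlogging costs, with unit costs $h\le b$.

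*Key words*: inventory routing, distributionally robust optimization, affine decision rule, lifted decision rule, lower bound

## 1. Introduction

A supplier that manages its retailers' stock must plan visits and deliveries before demand is known. Cui et al. (2023) model this problem with a requirement window for each inventory level. They minimize the *Service Violation Index* (SVI) against an ambiguity set built from scenarios, supports, means, mean absolute deviations and correlation constraints. To obtain a mixed-integer linear program, they require deliveries to be affine in past demand, following Ben-Tal et al. (2004). They prove that affine policies are at least as good as order-up-to policies, but they do not bound the distance to the best adaptive policy. That distance limits what any better replenishment rule could add to their approach.

Affine rules are known to be optimal in several neighboring models. Bertsimas et al. (2010) proved this for one-dimensional multistage problems with a worst-case objective over a box, and Iancu et al. (2013) gave conditions based on supermodularity. Under distributional ambiguity, Georghiou et al. (2026) gave conditions for two-stage problems. Recent multistage results cover unconstrained linear-quadratic control (Nylöf et al. 2026) and constrained control with affine rewards and decomposable data (Murthy and Padmanabhan 2026). None of these covers nonnegative deliveries with an expected convex penalty on inventory over many periods. For general two-stage robust covering problems, the gap can grow as the square root of the dimension (Bertsimas and Goyal 2012, El Housni and Goyal 2017). Those examples rely on a freely chosen recourse matrix.

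A standard way to improve an affine rule is to let it depend also on the nonlinear terms that define the ambiguity set (Bertsimas et al. 2019, Chen et al. 2020). These *lifted* rules include the segregated rules of Chen et al. (2008). Lifted rules are exact for two-stage problems with complete recourse and one recourse variable (Bertsimas et al. 2019). Long et al. (2024) study the exactness of segregated rules in supermodular two-stage problems. Since each retailer has one recourse variable per period, one might hope that lifting closes the gap here. We show that it does not change the worst-case order.

Our main contributions are the following.

- Without correlation constraints, doubling the windows lets an affine policy attain a finite SVI whenever an adaptive policy does. This holds for every horizon, scenario tree and visiting schedule, and the constant 2 is best possible.
- In the same setting, affine policies have the tight ratio $1+b/h$ for worst-case expected holding and backlogging cost when $h\le b$. This is a distributionally robust counterpart of the theorem of Bertsimas et al. (2010). We know of no earlier horizon-independent guarantee for affine policies in this model.
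- With correlation constraints, the worst-case widening lies between $\sqrt{\kappa T}/24$ and $2+6\sqrt{\kappa T}$ for $T\ge3$. Both bounds apply to affine and to lifted rules.
- With one scenario, nonnegative demand, constant windows and unrestricted visits, the worst-case widening is of order $\min\{\sqrt T,\log R\}$. Here $R\ge2$ bounds the ratio between a retailer's mean demands.

Our proofs borrow several ideas. The extremal three-point distribution is due to Ben-Tal and Hochman (1972), and the extremality of comonotone sums goes back to Meilijson and Nádas (1979). Related worst-case distributions appear in Long et al. (2024) and, for cyclic inventory routing, in Jia et al. (2026). The order in which we correct past demands resembles the ratio rule of Smith (1956). Measuring loss by extra resources follows Kalyanasundaram and Pruhs (2000). The main new step is to build the affine policy together with an adversary for the adaptive policy, by resampling part of a comonotone distribution at each visit.

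Section 2 states the model. Sections 3 and 4 treat ambiguity sets without and with correlation constraints, and Section 5 concludes. All proofs are in the Appendix.

**Notations:** We write $[T]=\{1,\dots,T\}$, $w^+=\max\{w,0\}$ and $w^-=\max\{-w,0\}$. Vectors are in boldface, and the superscript $[t]$ denotes the history up to period $t$.

## 2. Model

Section 2.1 recalls the model of Cui et al. (2023). Section 2.2 defines the quantity that we bound.

### 2.1. Problem statement

There are $N$ retailers and $T$ periods. A scenario path $\boldsymbol s=(s_1,\dots,s_T)$ is drawn from a finite set, with a probability vector in a given set $\Xi$. The scenario $s_t$ determines the mean $\boldsymbol\mu^t$ of the demand $\boldsymbol d^t$, its bounds $\underline{\boldsymbol d}^t\le\boldsymbol\mu^t\le\overline{\boldsymbol d}^t$, and the dispersion parameters below. Put $\boldsymbol z^t=\boldsymbol d^t-\boldsymbol\mu^t$, and let $\mathcal Z^t$ be the corresponding box.

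The set $\mathcal P_{\boldsymbol s}$ contains all joint distributions such that, for every $t$, we have $\boldsymbol z^t\in\mathcal Z^t$, $\mathbb E[\boldsymbol z^t]=\boldsymbol 0$ and

$$
\mathbb E|z_n^t|\le\sigma_n^t\quad(n\in[N]),\qquad
\mathbb E\Big|\sum_{n\in\mathcal N_j}\frac{z_n^t}{\sigma_n^t}\Big|\le\epsilon_j^t\quad(j\in[H]). \tag{1}
$$

The second family, with given sets $\mathcal N_j\subseteq[N]$, consists of the *correlation constraints*. Dependence over time is unrestricted. The ambiguity set $\mathcal P$ consists of the mixtures of members of the sets $\mathcal P_{\boldsymbol s}$ with weights in $\Xi$. Thus the moment conditions hold conditionally on the whole path, as in the reformulation that Cui et al. (2023) derive in the proof of their Proposition 1.

A *policy* chooses a visiting schedule in advance from a given feasible set. It also chooses bounded measurable deliveries $q_n^t(\boldsymbol s^{[t-1]},\boldsymbol d^{[t-1]})\ge0$, which vanish when retailer $n$ is not visited. The vehicle is uncapacitated and shortages are backlogged, so the ending inventory is $x_n^t=\sum_{i\le t}(q_n^i-d_n^i)$.

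A policy is *affine* if each delivery is affine in past demands. It is *lifted* if each delivery is affine in past demands and in the past values of all the absolute values in (1). In both cases the coefficients may depend on $\boldsymbol s^{[t-1]}$.

Write the requirement windows as $[c_n^t-r_n^t,\;c_n^t+r_n^t]$ with $r_n^t>0$. The SVI of a policy is

$$
\inf\Big\{\sum_{n,t}\alpha_n^t\ \Big|\ \sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\Big[u\Big(\frac{|x_n^t-c_n^t|-r_n^t}{\alpha_n^t}\Big)\Big]\le0,\ \ \alpha_n^t>0\ \ \forall n,t\Big\}.
$$

**Assumption 1** *The utility $u$ is nondecreasing and convex, and $u(w)=w$ in a neighborhood of $0$.*

This holds for $u(w)=\max\{-1,w\}$ and for the other utilities in the experiments of Cui et al. (2023). We assume it throughout.

### 2.2. Price of a decision rule

In Examples 1 and 3 below, the optimal SVI can be finite while every affine policy has infinite SVI. The ratio of optimal values is therefore unbounded, and we compare window widths instead.

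**Definition 1** *Consider an instance in which some policy has finite SVI. Its* affine price $\Lambda_A$ *is the infimum of all $\lambda\ge1$ such that some affine policy has finite SVI after every $r_n^t$ is replaced by $\lambda r_n^t$. Its* lifted price $\Lambda_L$ *is defined in the same way with lifted policies.*

Clearly $\Lambda_L\le\Lambda_A$. For windows of the form $[0,U]$, the price is the factor of additional storage needed, up to a shift of the initial stock. All statements about prices refer to instances covered by Definition 1.

**Proposition 1** *A policy has finite SVI if and only if $\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}|x_n^t-c_n^t|\le r_n^t$ for all $n$ and $t$.*

## 3. Ambiguity sets without correlation constraints

We first take $H=0$, as in the large-scale study of Cui et al. (2023). The next theorem converts any policy into an affine one. For each scenario path, one distribution certifies the comparison for all retailers, periods and target levels.

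**Theorem 1** *Let $H=0$ and $\gamma\in(0,1)$. For every policy, with inventories $x_n^t$, there are an affine policy with the same visits and inventories $\hat x_n^t$, and distributions $\mathbb Q_{\boldsymbol s}\in\mathcal P_{\boldsymbol s}$, such that*

$$
\sup_{\mathbb P\in\mathcal P_{\boldsymbol s}}\mathbb E_{\mathbb P}\big[\gamma(\hat x_n^t-c)^++(1-\gamma)(\hat x_n^t-c)^-\big]\le\mathbb E_{\mathbb Q_{\boldsymbol s}}|x_n^t-c| \tag{2}
$$

*for all $n$, $t$, $\boldsymbol s$ and $c\in\mathbb R$. The affine deliveries have the form*

$$
\hat q_n^t=\beta_n^t+\sum_{i<t}\delta_n^{t,i}(d_n^i-\underline d_n^i). \tag{3}
$$

*All coefficients are nonnegative and vanish in periods without a visit, and $\sum_t\delta_n^{t,i}\le1$ along each scenario path.*

Taking $\gamma=1/2$ bounds the affine price by 2. The following example shows where this factor comes from.

**Example 1** *There is one retailer, who can be visited in every period, and one scenario. The window is $[0,2(T+1)]$. Demand in period $t$ has mean $\mu^t=M^{T+1-t}$, support $[0,2\mu^t]$ and $\sigma^t=2$, where $M$ is large.*

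An adaptive policy can replace unusually high demand and leave the surplus caused by unusually low demand. An affine policy must treat both directions alike. Since it cannot take stock back, it ends up correcting neither.

**Theorem 2** *If $H=0$, then $\Lambda_A\le2$. In Example 1, $\liminf_{M\to\infty}\Lambda_A\ge2T/(T+1)$. Hence the supremum of $\Lambda_A$ over instances with $H=0$ is exactly $2$.*

### Relationship with cost minimization

Because $\mathbb Q_{\boldsymbol s}$ does not depend on $n$ or $t$, Theorem 1 also applies to the classical objective

$$
\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\sum_{n,t}\big[h\,(x_n^t)^++b\,(x_n^t)^-\big], \tag{4}
$$

in which a single distribution governs the whole horizon.

**Example 2** *There is one retailer, who can be visited in every period, and one scenario. Demand in period 1 has mean $M$, support $[0,2M]$ and $\sigma^1=2$. All later demands are zero.*

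**Theorem 3** *Let $H=0$ and $0<h\le b$. The optimal value of (4) over affine policies is at most $1+b/h$ times the optimal value over all policies. This remains true if a nonnegative cost of the visiting schedule is added. In Example 2, the ratio tends to $1+b/h$ as $M\to\infty$ and then $T\to\infty$.*

## 4. Ambiguity sets with correlation constraints

We now allow $H\ge1$. An instance has *width ratio at most $\kappa$* if $r_n^i\le\kappa r_n^t$ for all $n$, $i$ and $t$.

**Theorem 4** *Let $\kappa\ge1$.*

*(a) Every instance with horizon $T$ and width ratio at most $\kappa$ has $\Lambda_A\le2+6\sqrt{\kappa T}$.*

*(b) For $T\ge3$, the supremum of $\Lambda_L$ over these instances is at least $\sqrt{\kappa T}/24$. This holds already with three retailers, one scenario, nonnegative demand, $H=1$ and $\mathcal N_1=[N]$. For $\kappa=1$, all windows can be taken to be $[0,8]$.*

The choice $H=1$, $\mathcal N_1=[N]$ is the one in Section 5.1 of Cui et al. (2023). This one constraint per period raises the worst-case price from 2 to order $\sqrt T$, even with constant windows. With arbitrary windows, the price is unbounded already for $T=3$.

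Part (b) rests on the following construction.

**Example 3** *Fix an integer $L$ with $1\le L\le T-2$, and positive numbers $\varepsilon,r',r''$ with $L\varepsilon\le\min\{2,r'\}$ and $r',r''\le4$. Let $M$ be large. There are three retailers, all of whom can be visited in every period, and one scenario.*

*The horizon starts with $B=\lfloor(T-1)/(L+1)\rfloor$ blocks. Each block has $L$* uncertain periods *followed by one* checkpoint*. The remaining periods, of which there is at least one, are* closing periods*.*

*Retailer 1 has mean demand $\mu^t=2^{L+2-j}M^2$ in the $j$th period of a block, and $\mu^t=2^{L+1}M^2$ in closing periods. Its windows have center $4$. Their half-width is $4$ in uncertain periods, $r'$ at checkpoints and $r''$ in closing periods.*

*Retailers 2 and 3 have mean demand $M^3$ throughout. Demand is deterministic outside the uncertain periods. In an uncertain period,*

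$$
z_1^t\in[-\mu^t,1],\qquad z_2^t,z_3^t\in[-M^3,\mu^t/4],\qquad \sigma_n^t=2M,\qquad \mathbb E|z_1^t+z_2^t+z_3^t|\le2\varepsilon .
$$

*Finally, multiply the demand data of retailers 2 and 3, including $\sigma_n^t$, by a factor so small that neither has total demand above $8$. Give both the window $[0,8]$.*

The last rescaling changes neither the normalized constraint in (1) nor the class of lifted policies. We therefore work with the unscaled deviations.

Within a block, the mean demand of retailer 1 halves in each period. The next delivery can thus offset only half of a collapse in demand. The correlation constraint makes larger collapses rare, so a base-stock policy does well. An affine policy cannot truncate its delivery at zero. It can respond to the demand of retailers 2 and 3 instead, at the cost of a small error in each period. Removing these errors later would require a negative delivery on some demand path, so they accumulate. Using two neighbors, whose deviations may cancel, prevents lifted rules from escaping this argument.

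**Proposition 2** *In Example 3, a policy that serves retailer 1 by a base-stock rule has finite SVI, and*

$$
\liminf_{M\to\infty}\Lambda_L\ \ge\ \Big(\frac{2r'}{L}+\frac{r''}{\varepsilon BL}\Big)^{-1}.
$$

### Bounded variation of mean demand

The means in Example 3 vary by a factor $2^L$. With constant windows, one scenario and unrestricted visits, this exponential variation is necessary.

**Theorem 5** *Consider instances with one scenario, nonnegative demand and constant windows $[0,U_n]$, in which all retailers can be visited in every period. Suppose that $0<\mu_n^i\le R\mu_n^t$ for all $n$, $i$ and $t$. Then*

$$
\Lambda_A\le2+\min\{2\ln R,\ 6\sqrt T\}.
$$

*For $T\ge3$ and $R\ge2$, the supremum of $\Lambda_L$ over these instances is at least $\frac1{16}\lfloor\min\{\log_2R,\sqrt T\}\rfloor$.*

## 5. Conclusions

The room for improving on affine replenishment in the model of Cui et al. (2023) depends on the correlation constraints. Without them, no replenishment rule attains a finite SVI with windows less than half as wide as affine rules need. With them, a base-stock rule can do so with windows narrower by a factor of order $\sqrt{\kappa T}$, and no rule gains more in order. Lifting leaves this order unchanged.

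Our SVI bounds concern the windows needed for a finite index and do not compare finite values of the index. The lower bounds use very wide supports, so they describe the worst case and not typical data. They do not cover truncated rules such as those of See and Sim (2010). The sharp constant in Theorem 4 and the worst-case lifted price for $H=0$ remain open.

## Appendix

**Proof of Proposition 1.**

Assumption 1 implies $u(w)\ge w$ for all $w$, which gives necessity. Conversely, inventories are bounded. For large $\alpha_n^t$, the argument of $u$ therefore stays in the region where $u(w)=w$, and the constraint in the SVI becomes the stated inequality. Q.E.D.

**Proof of Theorem 1.**

Fix $\boldsymbol s$. We construct $\mathbb Q_{\boldsymbol s}$ and the affine policy forward in time, for all retailers in parallel, and we drop the index $n$. The delivery constructed for period $t$ uses only the data of earlier periods and the given deliveries up to period $t$. Its coefficients therefore depend only on $\boldsymbol s^{[t-1]}$.

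*Step 1: Extremal marginals.* Let $[-a_i,\bar a_i]$ be the range of $z^i$, and define

$$
\psi_i(\omega)=\min\{a_i\omega,\ \sigma^i/2,\ \bar a_i(1-\omega)\},\qquad\omega\in[0,1].
$$

Let $\zeta_i$ be minus the right derivative of $\psi_i$ on $[0,1)$. It is nondecreasing and takes values in $\{-a_i,0,\bar a_i\}$. It satisfies $\int_0^1\zeta_i=0$ and $\int_0^1|\zeta_i|=2\max\psi_i\le\sigma^i$. Let $p_i$ be the measure of $\{\zeta_i<0\}$. Then $\zeta_i=-a_i$ on $[0,p_i)$ and $\zeta_i\ge0$ on $[p_i,1)$.

For $e\in\mathbb R$, $\theta_i\ge0$ and $\mathbb P\in\mathcal P_{\boldsymbol s}$, we have

$$
\mathbb E_{\mathbb P}\Big(e-\sum_i\theta_iz^i\Big)^+\le\int_0^1\Big(e-\sum_i\theta_i\zeta_i\Big)^+. \tag{5}
$$

To see this, let $A$ be the event that $e-\sum_i\theta_iz^i>0$, and let $w=\mathbb P(A)$. The support, mean and deviation constraints give $-\mathbb E[z^i1_A]\le\psi_i(w)=-\int_0^w\zeta_i$. So the left side of (5) is at most $\int_0^w(e-\sum_i\theta_i\zeta_i)$, which proves (5).

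*Step 2: Invariants.* For each retailer we construct random variables $\omega^1,\dots,\omega^T$, each uniform on $[0,1)$, and set $z^t=\zeta_t(\omega^t)$. Since $H=0$, the resulting joint distribution $\mathbb Q_{\boldsymbol s}$ belongs to $\mathcal P_{\boldsymbol s}$.

Put $Y^t=\sum_{i\le t}q^i-\sum_{i<t}z^i$ for the given policy. For the affine policy, the same quantity has the form $e_t-\sum_{i<t}\theta_{t,i}z^i$ with $\theta_{t,i}\in[0,1]$. Define

$$
F_t(\omega)=e_t-\sum_{i<t}\theta_{t,i}\zeta_i(\omega),\qquad G_t(\omega)=\mathbb E[Y^t\mid\omega^t=\omega].
$$

We maintain two invariants almost everywhere.

- (I) For every $t$, we have $F_t\le G_t$ on $[0,\gamma)$.
- (II) If $t=1$ or the retailer is visited in period $t$, then $F_t\le e_t$ and $G_t\le e_t$ on $[\gamma,1)$.

In period 1, copy the given delivery and draw the retailers' variables $\omega^1$ independently. Then $F_1=G_1=e_1$.

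In a later period without a visit, deliver nothing and set $\omega^t=\omega^{t-1}$. Then $F_t=F_{t-1}-\zeta_{t-1}$ and $G_t=G_{t-1}-\zeta_{t-1}$, so (I) persists.

*Step 3: A visit in period $t\ge2$.* Let $\bar G(\omega)=\mathbb E[Y^t\mid\omega^{t-1}=\omega]$. Since $q^t\ge0$, invariant (I) gives

$$
\bar G\ge G_{t-1}-\zeta_{t-1}\ge F_{t-1}-\zeta_{t-1}\quad\text{on }[0,\gamma). \tag{6}
$$

The function $m(\nu)=(1-\nu)^{-1}\int_\nu^1\bar G$ is continuous on $[0,\gamma]$.

Write $\theta_i=\theta_{t-1,i}$ for $i<t-1$, and $\theta_{t-1}=1$. A delivery $\beta+\sum_{i<t}\delta_i(z^i+a_i)$ yields

$$
e_t=e_{t-1}+\beta+\sum_{i<t}\delta_ia_i,\qquad\theta_{t,i}=\theta_i-\delta_i .
$$

We move $(\nu,\boldsymbol\delta,\beta)$ along a continuous path.

1. Start with $\nu=\gamma$ and $\beta=0$. Set $\delta_i=\theta_i$ if $p_i>\gamma$, and $\delta_i=0$ otherwise.
2. Decrease $\nu$ to $0$. Whenever $\nu$ equals some $p_i$, including at the start, pause and raise that $\delta_i$ from $0$ to $\theta_i$.
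3. Increase $\beta$ without bound.

Everywhere on this path, $\delta_i=\theta_i$ if $p_i>\nu$, and $\delta_i=0$ if $p_i<\nu$. Also $\beta=0$ if $\nu>0$.

Stop at the first point where $e_t\ge m(\nu)$. Such a point exists because $e_t\to\infty$. By continuity, either we stop at the start, where $\nu=\gamma$, or $e_t=m(\nu)$. Use the delivery at the stopping point, which has the form (3).

If $\omega^{t-1}<\nu$, set $\omega^t=\omega^{t-1}$. Otherwise, draw $\omega^t$ uniformly from $[\nu,1)$ using fresh randomness. Then $\omega^t$ is uniform on $[0,1)$. Moreover, $G_t=\bar G$ on $[0,\nu)$ and $G_t=m(\nu)$ on $[\nu,1)$.

Suppose $\omega<\nu$. Then $\beta=0$, and $\delta_i>0$ implies $\zeta_i(\omega)=-a_i$. The delivery thus vanishes on the path $z^i=\zeta_i(\omega)$. Hence $F_t(\omega)=F_{t-1}(\omega)-\zeta_{t-1}(\omega)\le G_t(\omega)$ by (6).

Suppose $\omega\ge\nu$. Then $\theta_{t,i}>0$ implies $p_i\le\nu$, and so $\zeta_i(\omega)\ge0$. Hence $F_t(\omega)\le e_t$. We also have $G_t(\omega)=m(\nu)\le e_t$, which proves (II). If $[\nu,\gamma)$ is nonempty, then $e_t=m(\nu)$, so (I) holds there as well.

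*Step 4: Comparison.* Fix $t$ and $c$. Let $k$ be the last visit up to period $t$, with $k=1$ if there is none. Define the nondecreasing function

$$
V(\omega)=c+\sum_{i\le t}\mu^i+\sum_{i=k}^t\zeta_i(\omega).
$$

Since $\omega^k=\dots=\omega^t$, we have $\mathbb E[x^t-c\mid\omega^k]=(G_k-V)(\omega^k)$. Under every $\mathbb P\in\mathcal P_{\boldsymbol s}$, the mean of $\hat x^t-c$ is $\int_0^1(e_k-V)$.

Now use $\gamma w^++(1-\gamma)w^-=w^+-(1-\gamma)w$ and (5). The left side of (2) is at most

$$
\begin{aligned}
\int_0^1(F_k-V)^+-(1-\gamma)\int_0^1(e_k-V)
&\le\int_0^\gamma(G_k-V)^++\int_\gamma^1(e_k-V)^+-\int_\gamma^1(e_k-V)\\
&=\int_0^\gamma(G_k-V)^++\int_\gamma^1(V-e_k)^+\\
&\le\int_0^1|G_k-V|\ \le\ \mathbb E_{\mathbb Q_{\boldsymbol s}}|x^t-c|.
\end{aligned}
$$

The first inequality uses (I), the bound $F_k\le e_k$ in (II), and the fact that $e_k-V$ is nonincreasing. The second uses the bound $G_k\le e_k$ in (II). The last is Jensen's inequality. Q.E.D.

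**Proof of Theorem 2.**

Apply Theorem 1 with $\gamma=1/2$ to a policy with finite SVI, and average (2) over $\boldsymbol s$ with any weights in $\Xi$. The corresponding mixture of the $\mathbb Q_{\boldsymbol s}$ lies in $\mathcal P$. Proposition 1 then gives $\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}|\hat x_n^t-c_n^t|\le2r_n^t$, so $\Lambda_A\le2$.

In Example 1 we have $c=r=T+1$. Deliver $q^1=c+\mu^1$ and $q^t=\mu^t+(z^{t-1})^+$ for $t\ge2$. Then $x^t-c=\sum_{i<t}(z^i)^--z^t$. Hence $\mathbb E|x^t-c|\le(t-1)+2\le r$, and the SVI is finite.

Fix $\lambda$, and suppose that for arbitrarily large $M$ an affine policy has finite SVI with half-width $\lambda r$. Write $x^t-c=e_t-\sum_{i\le t}\theta_{t,i}z^i$, where $\theta_{t,t}=1$. The point mass at $\boldsymbol z=\boldsymbol0$ gives $|e_t|\le\lambda r$.

Consider the path with $z^i=-\mu^i$ and all other deviations zero. Deliveries are nonnegative, so

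$$
e_T+\theta_{T,i}\mu^i\ge e_i+\mu^i-\sum_{j>i}\mu^j .
$$

Thus $\theta_{T,i}\ge1-o(1)$ as $M\to\infty$. The distribution with equal masses at $\pm(2,\dots,2)$ lies in $\mathcal P$. It gives $\lambda(T+1)\ge2\sum_i\theta_{T,i}\ge2T-o(1)$. Q.E.D.

**Proof of Theorem 3.**

Take $\gamma=h/(h+b)$ and $c=0$ in (2), and multiply by $h+b$. On the right side, use $(h+b)|w|\le(1+b/h)(hw^++bw^-)$. Sum over $n$ and $t$, and average over $\boldsymbol s$. This proves the upper bound, and the visiting cost is unchanged.

In Example 2, the deliveries $q^1=M$ and $q^2=(z^1)^+$, with none afterward, cost at most $Th+b$.

Consider an affine policy with cost at most $T(h+b)$, and write $x^t=e_t-\theta_tz^1$. The point mass at the mean shows that $e_t=O(1)$ as $M\to\infty$. At $z^1=-M$ we have $x^t\ge x^1=e_1+M$, so $\theta_tM\ge M-O(1)$.

Put mass $1/M$ at each of $z^1=\pm M$ and the rest at $0$. Under this distribution the policy costs at least $T(h+b)-o(1)$. The ratio is therefore at least $T(h+b)/(Th+b)-o(1)$, and the claim follows. Q.E.D.

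**An auxiliary lemma.**

Fix $\boldsymbol s$. Write the constraints (1) of period $t$ as $\mathbb E|f(\boldsymbol z^t)|\le\epsilon_f$, where $f$ ranges over finitely many linear forms. Define the symmetric polytope

$$
\mathcal K^t=\{\boldsymbol v:\ \pm\boldsymbol v\in\mathcal Z^t,\ \ 2|f(\boldsymbol v)|\le\epsilon_f\ \ \forall f\}.
$$

Let $g_n^t=\max_{\boldsymbol v\in\mathcal K^t}v_n$. For a given policy, let $D_n^t=\sup_{\mathbb P\in\mathcal P_{\boldsymbol s}}\mathbb E_{\mathbb P}|x_n^t-c_n^t|$.

**Lemma 1**

*(a) For every linear form $\ell$ and $\mathbb P\in\mathcal P_{\boldsymbol s}$, we have $\mathbb E_{\mathbb P}|\ell(\boldsymbol z^t)|\le2\max_{\mathcal K^t}\ell$.*

*(b) Let $M\ge1$, and let $\boldsymbol v=(\boldsymbol v^1,\dots,\boldsymbol v^T)$ satisfy $\boldsymbol v^t\in\mathcal K^t$ and $M\boldsymbol v^t\in\mathcal Z^t$ for all $t$. The distribution with mass $1/(M+1)$ at $M\boldsymbol v$ and the rest at $-\boldsymbol v$ belongs to $\mathcal P_{\boldsymbol s}$.*

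*(c) Every policy satisfies $g_n^t\le D_n^t$.*

*Proof.* (a) Let $A=\{\ell(\boldsymbol z^t)>0\}$ and $\boldsymbol v=\mathbb E[\boldsymbol z^t1_A]=-\mathbb E[\boldsymbol z^t1_{A^c}]$. The box is convex and contains $\boldsymbol0$, so it contains $\pm\boldsymbol v$. Also $2|f(\boldsymbol v)|\le\mathbb E|f(\boldsymbol z^t)|$. Hence $\boldsymbol v\in\mathcal K^t$, and $\mathbb E|\ell(\boldsymbol z^t)|=2\ell(\boldsymbol v)$.

(b) The mean is zero, and $\mathbb E|f(\boldsymbol z^t)|=\frac{2M}{M+1}|f(\boldsymbol v^t)|\le\epsilon_f$.

(c) Apply (b) with $M=1$, with a maximizer of $v_n$ in period $t$ and zeros elsewhere. Deliveries up to period $t$ agree on the two paths, so the two values of $x_n^t$ differ by $2g_n^t$. Q.E.D.

**Proof of Theorem 4(a).**

The case $T=1$ is trivial. Otherwise let $\eta=1/\sqrt{\kappa T}<1$. Take a policy with finite SVI, and fix a retailer $n$ and a path $\boldsymbol s$. We write $g^i=g_n^i$ and $D^i=D_n^i$. We will restrict each period's demand to a line, apply Theorem 1, and extend the resulting policy to the whole box.

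*Step 1: Choosing the lines.* Suppose $g^i>0$. Let $(\boldsymbol z^*,\tau^*)$ solve the linear program

$$
k=\max\{-z_n-\eta g^i\tau:\ \boldsymbol z\in\mathcal Z^i,\ \tau\ge0,\ \boldsymbol z\in\tau\mathcal K^i\}.
$$

Taking $\tau=1$ gives $k\ge(1-\eta)g^i$. Since $-z_n^*\le\tau^*g^i$, we also have $k\le(1-\eta)g^i\tau^*$. Hence $\tau^*\ge1$. Put $a_i=-z_n^*=k+\eta g^i\tau^*$ and $\bar a_i=a_i/\tau^*$.

Use separate copies of $\boldsymbol z$ in the two membership constraints and dualize their equality. Linear programming duality gives a linear form $\ell_i$ such that

$$
k=\max_{\boldsymbol z\in\mathcal Z^i}\{-z_n-\ell_i(\boldsymbol z)\}+\sup_{\tau\ge0,\ \boldsymbol v\in\mathcal K^i}\tau\big(\ell_i(\boldsymbol v)-\eta g^i\big).
$$

The last supremum is finite and hence zero. Since $0\le k\le a_i$, we obtain

$$
\eta g^i\le\bar a_i\le a_i,\qquad\max_{\mathcal K^i}\ell_i\le\eta g^i,\qquad z_n+\ell_i(\boldsymbol z)+a_i\ge0\ \ \text{on }\mathcal Z^i. \tag{7}
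$$

Map $\xi^i\in[-a_i,\bar a_i]$ to $\boldsymbol z^i=-(\xi^i/a_i)\boldsymbol z^*$. The image is the segment from $\boldsymbol z^*$ to $-\boldsymbol z^*/\tau^*$, which lies in $\mathcal Z^i$, and $z_n^i=\xi^i$. If $\xi^i$ has mean zero, then $\mathbb E|\xi^i|\le2\bar a_i$, so

$$
\mathbb E|f(\boldsymbol z^i)|\le\frac{2\bar a_i}{a_i}\cdot\frac{\tau^*\epsilon_f}{2}=\epsilon_f .
$$

If $g^i=0$, take $a_i=\bar a_i=0$ and $\ell_i(\boldsymbol z)=-z_n$, and map $\xi^i=0$ to $\boldsymbol0$. Then (7) holds again. Consequently, every mean-zero distribution of $\boldsymbol\xi$ maps into $\mathcal P_{\boldsymbol s}$.

*Step 2: Applying Theorem 1.* Consider the one-retailer instance with the same scenario paths and means, deviations $\xi^i\in[-a_i,\bar a_i]$, and the vacuous deviation bounds $2\bar a_i$. The given policy induces a policy for this instance. Theorem 1 with $\gamma=1/2$ yields deliveries $\beta^t+\sum_{i<t}\delta^{t,i}(\xi^i+a_i)$.

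Fix $t$. The resulting inventory minus $c_n^t$ has the form $e-\sum_{i\le t}\theta_i\xi^i$, where $\theta_i=1-\sum_{i<j\le t}\delta^{j,i}\in[0,1]$. Its worst-case expected absolute value is at most $2D^t$. Placing equal masses at $\boldsymbol\xi=\pm(\bar a_1,\dots,\bar a_T)$ shows that

$$
|e|\le2D^t,\qquad\sum_{i\le t}\theta_i\bar a_i\le2D^t. \tag{8}
$$

*Step 3: Extending the policy.* In the original instance, deliver

$$
\hat q_n^t=\beta^t+\sum_{i<t}\delta^{t,i}\big(z_n^i+\ell_i(\boldsymbol z^i)+a_i\big).
$$

These deliveries are affine, respect the visits, and are nonnegative by (7). Their coefficients depend only on $\boldsymbol s^{[t-1]}$. They give

$$
\hat x_n^t-c_n^t=e-\sum_{i\le t}\theta_iz_n^i+\sum_{i\le t}(1-\theta_i)\ell_i(\boldsymbol z^i).
$$

By Lemma 1(a), Lemma 1(c), (7) and (8),

$$
\sup_{\mathbb P\in\mathcal P_{\boldsymbol s}}\mathbb E_{\mathbb P}|\hat x_n^t-c_n^t|
\le|e|+2\sum_{i\le t}\theta_ig^i+2\eta\sum_{i\le t}g^i
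\le\Big(2+\frac4\eta\Big)D^t+2\eta\sum_{i\le t}D^i .
$$

Average over $\boldsymbol s$ with any weights in $\Xi$. By Proposition 1, the average of $D^i$ is at most $r_n^i$, and $r_n^i\le\kappa r_n^t$. The resulting bound is $(2+4/\eta+2\eta\kappa T)r_n^t=(2+6\sqrt{\kappa T})r_n^t$. Applying this construction to each retailer proves the claim. Q.E.D.

**Proof of Proposition 2.**

*Step 1: A policy with finite SVI.* One delivery of 8 units in period 1 keeps each of retailers 2 and 3 inside its window. From now on, inventories refer to retailer 1.

In period $t$, raise the stock to $4+\mu^t$ if it is below that level. Let $w^t\ge0$ be the excess over this level after the delivery. Then

$$
x^t-4=w^t-z_1^t,\qquad w^{t+1}=(w^t-z_1^t-\mu^{t+1})^+ .
$$

Demand is nonnegative, so the stock never exceeds $4+\max_t\mu^t$. Hence $w^t=0$ at the start of each block and in every closing period.

In an uncertain period, $z_2^t+z_3^t\le\mu^t/2=\mu^{t+1}$. Therefore

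$$
w^{t+1}\le w^t+(z_1^t+z_2^t+z_3^t)^- ,
$$

and the last term has expectation at most $\varepsilon$. Also $\mathbb E|z_1^t|=2\mathbb E(z_1^t)^+\le2$.

It follows that $\mathbb E|x^t-4|$ is at most $L\varepsilon+2\le4$ in uncertain periods. It is at most $L\varepsilon\le r'$ at checkpoints and is zero in closing periods. By Proposition 1, the SVI is finite.

*Step 2: Two facts about lifted policies.* Fix $\lambda$, and suppose that for arbitrarily large $M$ a lifted policy has finite SVI after widening by $\lambda$. All asymptotic notation refers to $M\to\infty$. Write

$$
x^t-4=e_t+\sum_{i\le t}\phi_{t,i}(\boldsymbol z^i).
$$

Each $\phi_{t,i}$ is a linear combination of $z_1$, $z_2$, $z_3$, $|z_1|$, $|z_2|$, $|z_3|$ and $|z_1+z_2+z_3|$. In particular, it is positively homogeneous.

The point mass at $\boldsymbol0$ gives $|e_t|\le\lambda r_1^t\le4\lambda$. If $\boldsymbol v$ satisfies the hypotheses of Lemma 1(b), then $|x^t-4|\le(M+1)\lambda r_1^t$ on the path $M\boldsymbol v$. Hence

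$$
\Big|\sum_{i\le t}\phi_{t,i}(\boldsymbol v^i)\Big|\le\Big(1+\frac2M\Big)\lambda r_1^t . \tag{9}
$$

Define

$$
\boldsymbol u_1=(-2,\tfrac12,\tfrac12),\quad\boldsymbol u_2=(-1,\tfrac12,\tfrac12),\quad\boldsymbol u_3=(0,-\tfrac12,-\tfrac12),\quad\boldsymbol u_4=(0,1,-1).
$$

In every uncertain period $i$ we have $\mu^i\ge4M^2$. So each of $\boldsymbol u_2$, $\varepsilon\boldsymbol u_3$ and $\pm M\boldsymbol u_4$ lies in $\mathcal K^i$ and stays in $\mathcal Z^i$ after multiplication by $M$. These vectors may therefore be used in (9).

Each of the seven functions listed above, and hence each $\phi_{t,i}$, satisfies

$$
\phi(\boldsymbol u_3)=\phi(\boldsymbol u_1)-2\phi(\boldsymbol u_2)+\tfrac12\big[\phi(\boldsymbol u_4)+\phi(-\boldsymbol u_4)\big]. \tag{10}
$$

For linear functions, this is the identity $\boldsymbol u_3=\boldsymbol u_1-2\boldsymbol u_2$. For $|z_1|$ it reads $0=2-2+0$. For $|z_2|$ and $|z_3|$ it reads $\frac12=\frac12-1+1$. For $|z_1+z_2+z_3|$ it reads $1=1-0+0$.

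*Step 3: Each block creates an error.* Fix a block with checkpoint $t$ and uncertain periods $I=\{t-L,\dots,t-1\}$. For $j\in I$, consider the path with $\boldsymbol z^i=\mu^{i+1}\boldsymbol u_1$ for $j\le i<t$ and zeros elsewhere. This path lies in the support, and retailer 1 has zero demand in periods $j,\dots,t-1$.

Deliveries up to period $j$ are the same as on the zero path, so $x^j-4=e_j+\mu^j$. Later deliveries are nonnegative, so $x^t\ge x^j-\mu^t$. Since $\mu^j-\mu^t=\sum_{i=j}^{t-1}\mu^{i+1}$, we obtain

$$
\sum_{i=j}^{t-1}\mu^{i+1}\big(\phi_{t,i}(\boldsymbol u_1)-1\big)\ge e_j-e_t\ge-8\lambda .
$$

Multiply this inequality by $1/\mu^{j+1}$ for the first $j\in I$, and by $1/\mu^{j+1}-1/\mu^j>0$ for each later $j$. The multipliers with $j\le i$ add up to $1/\mu^{i+1}$. Summing over $j\in I$ gives

$$
\sum_{i\in I}\phi_{t,i}(\boldsymbol u_1)\ge L-8\lambda/\mu^t=L-o(1).
$$

Next apply (9) with $\boldsymbol u_2$, and then with $\pm M\boldsymbol u_4$, in the periods of $I$ and with zeros elsewhere. This gives

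$$
\sum_{i\in I}\phi_{t,i}(\boldsymbol u_2)\le\lambda r'+o(1),\qquad\sum_{i\in I}\phi_{t,i}(\pm\boldsymbol u_4)=o(1).
$$

By (10),

$$
\sum_{i\in I}\phi_{t,i}(\boldsymbol u_3)\ge L-2\lambda r'-o(1). \tag{11}
$$

*Step 4: The errors persist.* Consider the path with $\boldsymbol z^i=2M^3\boldsymbol u_3$ for $i\in I$ and zeros elsewhere, which also lies in the support. Retailer 1 has total demand $O(M^2)$, so $x^T\ge x^t-O(M^2)$. Dividing by $2M^3$ and using (11), we get

$$
\sum_{i\in I}\phi_{T,i}(\boldsymbol u_3)\ge L-2\lambda r'-o(1).
$$

Sum this over the $B$ blocks. Then apply (9) in period $T$, with $\varepsilon\boldsymbol u_3$ in all uncertain periods. We obtain

$$
\varepsilon B(L-2\lambda r')\le\lambda r''+o(1).
$$

Letting $M\to\infty$ gives $1\le\lambda\big(2r'/L+r''/(\varepsilon BL)\big)$. Q.E.D.

**Proof of Theorem 4(b).**

In Example 3 we always have $T\le(B+1)(L+1)\le4BL$. Put $L_0=\max\{1,\sqrt{T/\kappa}\}$ and choose

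$$
L=\lfloor L_0\rfloor,\qquad\varepsilon=\frac2{\sqrt{\kappa T}},\qquad r'=2\varepsilon L_0,\qquad r''=\frac4\kappa .
$$

For $T\ge3$ we have $L\le\lfloor\sqrt T\rfloor\le T-2$. Also $4/\kappa\le r'\le4$ and $L\varepsilon\le r'/2\le2$. So the parameters are admissible and the width ratio is at most $\kappa$. If $\kappa=1$, then $r'=r''=4$.

Finally, $r'\le4\varepsilon L$ and $r''=\varepsilon^2T\le4\varepsilon^2BL$. Proposition 2 gives the lower bound $1/(12\varepsilon)=\sqrt{\kappa T}/24$. Q.E.D.

**Proof of Theorem 5.**

For the lower bound, use Example 3 with $L=\lfloor\min\{\log_2R,\sqrt T\}\rfloor$, $\varepsilon=2/L$ and $r'=r''=4$. The means vary by a factor $2^L\le R$, and $B\ge T/(4L)\ge L/4$. Proposition 2 gives the bound $(8/L+2/B)^{-1}\ge L/16$.

For the upper bound, by Theorem 4(a) it suffices to show that $\Lambda_A\le2+2\ln R$. Fix a retailer, with $c=r=U_n/2$. Deliver $q^1=c+\mu^1$, and for $t\ge2$ deliver

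$$
q^t=\mu^t+\sum_{i<t}\delta^{t,i}z^i,\qquad\text{where }\ \delta^{t,i}\ge0,\quad\sum_{i<t}\delta^{t,i}\mu^i\le\mu^t .
$$

These deliveries are nonnegative because $z^i\ge-\mu^i$. They give $x^t-c=-\sum_{i\le t}\theta_{t,i}z^i$, where $\theta_{t,i}=1-\sum_{i<j\le t}\delta^{j,i}$. In each period, choose the $\delta^{t,i}$ greedily in increasing order of $\mu^i$. Make each as large as the displayed constraint and the requirement $\theta_{t,i}\ge0$ permit.

For $m>0$, let $W_t(m)=\sum_{i\le t:\,\mu^i\le m}\theta_{t,i}\mu^i$, with $W_0(m)=0$. The greedy rule gives

$$
W_t(m)=\big(W_{t-1}(m)-\mu^t\big)^++\mu^t1_{\{\mu^t\le m\}} .
$$

By induction, $W_t(m)\le\min\{m,\mu_{\max}\}$, where $\mu_{\max}$ is the retailer's largest mean. With $\mu_{\min}$ denoting its smallest mean, it follows that

$$
\sum_{i\le t}\theta_{t,i}=\int_{\mu_{\min}}^\infty\frac{W_t(m)}{m^2}\,dm\le1+\ln R .
$$

Some policy has finite SVI, so Lemma 1(a), Lemma 1(c) and Proposition 1 give $\mathbb E|z^i|\le2r$ for all $i$. Hence $\mathbb E|x^t-c|\le2(1+\ln R)r$ for every $\mathbb P\in\mathcal P$. Q.E.D.
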